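# On the Optimal Instance Error in Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Learning from Label Proportions* (LLP), a learner sees bags of instances with the fraction of positive labels in each, and must predict the labels of single instances. For arbitrarily formed bags, the guarantee of Yu, Choromanski, Kumar, Jebara and Chang rests on purity. If at most a fraction $\eta$ of each bag carries the minority label, and the best hypothesis has error $L$, their analysis gives instance error $2\eta+L$. This paper determines *how far that guarantee can be improved*. The best error that a learner with randomized predictions can guarantee is
$$\min\Big\{\tfrac12,\ \tfrac12\Big(\eta+L+\sqrt{\eta^2+6\eta L+L^2}\Big)\Big\}.$$
In particular, an advantage over a fair coin can be guaranteed exactly when $(1+2\eta)(1+2L)<2$. This is a special case of an explicit formula for every distribution of the proportions. A voting algorithm attains the formula for every VC class, using a number of bags independent of the bag size $r$. No learner improves on it by more than $1/r$, even for linear classifiers in three dimensions and with unlimited data. We also show that when $L=0$ and the output must be a deterministic classifier, the optimal error is $\min\{3\eta/2,1/2\}$.

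## 1 Introduction

Election returns and health statistics are usually published by area. The residents of an area are not a random sample, and an analyst rarely knows what brought them together. The analyst can, however, see how one-sided each area is. Suppose that every district gives at least 80% of its votes to one of two parties. How well can individual votes be predicted?

Yu et al. [1] gave an answer that needs no model of the bags. They studied *Empirical Proportion Risk Minimization* (EPRM), which selects the hypothesis that best reproduces the observed proportions. In a bag with minority fraction $\eta$, a hypothesis that misses the proportion by $\epsilon$ mislabels at most a fraction $2\eta+\epsilon$ of the instances [1, Lemma 1]. If some hypothesis has instance error $L$, its mean absolute proportion error is at most $L$. So EPRM with the absolute loss has instance error at most $2\eta+L$ in the limit. The term $2\eta$ can be attained by a hypothesis that matches every proportion [1, Lemma 2]. This leaves open what other learners can achieve.

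Our first result settles that question for every distribution of the proportions and every $L$ (Section 5). The upper bound comes from a weighted vote that is amplified and then clipped. The lower bound comes from bags built on randomly rotated regular polygons, whose proportions carry no information about the direction of the best classifier. For pure bags, the optimal error is the larger root $F$ of
$$(F-\eta)(F-L)=2\eta L,$$
capped at $1/2$ (Section 6.1). Thus impurity and noise play symmetric roles.

Our second result concerns deterministic classifiers (Section 6.2). Under adversarial label noise of rate $\eta$, their optimal error is known to be $2\eta$. From pure bags without noise, it is $3\eta/2$. The optimal rule estimates how likely an instance is to lie in a mostly positive bag, and thresholds this estimate at either $1/3$ or $2/3$.

We then treat variable bag sizes (Section 7), discuss the release of proportions (Section 8), and work through the lower bound for bags of four (Section 9).

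## 2 Related Works

**Guarantees for LLP.** Most guarantees assume a model of the bags. Quadrianto et al. [3] and Scott and Zhang [4] use class-conditional distributions shared across bags. When all instances are *iid*, the excess risk can be driven to zero, and nearly optimal rates are known [5, 6, 7, 8]. Examples on which proportion matching fails appear in [4, 6], and Saket [9] proves computational hardness for arbitrary bags. We keep the unrestricted model of [1]. Our lower bounds apply to all learners, whatever their sample size or running time.

**Adversarial label noise.** Giving each instance the majority label of its bag produces data with adversarial label noise of rate $\eta$. With such noise, deterministic classifiers can be guaranteed to come within $2\eta$ of the target, and no closer [10]. Randomized predictors can do better in noise models of this kind, an idea that goes back to [11].

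The closest earlier work is by Blanc [12], who shows that randomized predictors come within $\eta$ of the target; see [13] for subsequent work on efficiency. Applied to majority labels, his theorem gives error $\eta+2L$ in our setting. In particular, *the limiting error in our Theorem 1 for $L=0$ already follows from [12]*. To our knowledge, the best bound available from earlier work is $\min\{2\eta+L,\eta+2L\}$. Our $F$ is strictly smaller whenever $\eta,L>0$. At $L=\eta$, it replaces $3\eta$ by $(1+\sqrt2)\eta$. Lower bounds for label noise do not transfer directly to LLP, where the learner also sees the composition and exact label count of every bag.

**Tools.** From [12] we take the idea of answering a distribution over candidate targets with a function of its vote, and the link between label noise and multiaccuracy [14]. Clipped votes also appear as minimax rules in [16]. Optimizing over the latent labels of a bag is familiar from $\propto$SVM [2]. We obtain multiaccuracy by online-to-batch conversion, in the manner of [15].

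## 3 The Learning Setting: Arbitrary Bags

Let $\mathcal X$ be the instance domain and $\mathcal Y=\{0,1\}$. Bags $(\tilde x,\tilde y)$ are drawn *iid* from a distribution $D$ over $(\mathcal X\times\mathcal Y)^r$. Within a bag, instances and labels may depend on each other in any way. The learner receives $\tilde x=(x_1,\dots,x_r)$ and the proportion $f=f(\tilde y)=\frac1r\sum_i y_i$.

We call the law $\nu$ of $f$ the *profile* of $D$. A bag has *majority label* $z=\mathbf 1[f\ge1/2]$ and *impurity* $T=\min\{f,1-f\}$. It is *$(1-\eta)$-pure* if $T\le\eta$. Write $\bar f=\mathbb Ef$ and $\bar\eta=\mathbb ET$.

A *predictor* is a function $p:\mathcal X\to[0,1]$, read as the probability of predicting 1. A *classifier* is a predictor with values in $\{0,1\}$. The instance error is
$$er_D(p)=\mathbb E\,\frac1r\sum_{i=1}^r|p(x_i)-y_i|.$$
A predictor sees only the test instance, and not its bag.

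Let $\mathcal H$ be a class of classifiers with VC dimension $d\ge1$, satisfying the usual measurability conditions. We say that $D$ has *noise at most $L$* if $\inf_{h\in\mathcal H}er_D(h)\le L$. The learner's output need not belong to $\mathcal H$. For $m\ge d$ and $0<\delta<1$, put
$$\gamma=\sqrt{\frac{d\ln(em/d)+\ln(2/\delta)}{m}}.$$
All constants in $O(\cdot)$ are absolute.

The assumption in [1] concerns proportion error, and is weaker than a bound on the noise. On its own it cannot give less than $2\eta$, because the labels may be unpredictable. For example, let $\eta\le1/4$, let each bag contain a fraction $\eta$ of each of the pairs $(x,y)=(0,1)$ and $(1,0)$, and fill the rest with $(z,z)$ for a fair coin $z$. Then $h(x)=x$ matches every proportion, but the Bayes error is $2\eta$. The parameter $L$ separates this effect from the cost of aggregation.

## 4 The Framework: Clipped Voting

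**Definition 1.** For $\sigma\in[0,1/2]$ and $t\in[0,1/2]$, let
$$\mu_\sigma=\frac1{1-2\sigma^2},\qquad \lambda_\sigma=2\mu_\sigma(1-\sigma)^2,\qquad \psi_\sigma(t)=\lambda_\sigma t-2\mu_\sigma(t-\sigma)_+^2,$$
where $s_+=\max\{s,0\}$. The *value* of a profile $\nu$ at noise $L$ is
$$V(\nu,L)=\min\Big\{\bar f,\ 1-\bar f,\ \min_{0\le\sigma\le1/2}\big(\mu_\sigma L+\mathbb E\,\psi_\sigma(T)\big)\Big\}.$$

The first two terms are the errors of the constant classifiers. As $\sigma$ grows, $\mu_\sigma$ goes from 1 to 2, and $\psi_\sigma$ goes from the Gini index $2t(1-t)$ to the impurity $t$. We omit the subscript $\sigma$ when it is clear.

If a weighted fraction $u$ of the hypotheses votes for label 1, we predict 1 with probability
$$\varphi(u)=\begin{cases}\min\{1,\mu u\}&u\ge1/2,\\ 1-\min\{1,\mu(1-u)\}&u<1/2.\end{cases}$$
*Clipped voting* with parameter $\sigma$ uses $2m$ bags, as follows.

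1. Pick one uniformly random instance from each of the first $m$ bags. Let $\mathcal C\subseteq\mathcal H$ contain one hypothesis for each labeling that $\mathcal H$ induces on these instances. Set $\beta=\frac13\sqrt{8\ln|\mathcal C|/m}$.
2. For $k=1,\dots,m$, define the distribution $w_k(c)\propto\exp\big(\beta\sum_{k'<k}G_{k'}(c)\big)$ on $\mathcal C$, and the predictor $p_k(x)=\varphi\big(\sum_c w_k(c)c(x)\big)$. Take a new bag $(\tilde x,f)$, and give each $c\in\mathcal C$ the score
$$G_k(c)=\max_{\tilde y'\in\mathcal Y^r:\ f(\tilde y')=f}\ \frac1r\sum_{i=1}^r\Big(|p_k(x_i)-y_i'|-\mu\,|c(x_i)-y_i'|\Big).$$
3. Output $\hat p=\frac1m\sum_kp_k$.

A hypothesis gains weight when some labeling with the right proportion is close to it and far from the current prediction.

## 5 The Optimal Error for Every Profile

### 5.1 Upper Bound

**Theorem 1.** *Let $D$ have profile $\nu$ and noise at most $L$. For each $\sigma$, with probability at least $1-\delta$, clipped voting satisfies*
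$$er_D(\hat p)\le\mu_\sigma L+\mathbb E\,\psi_\sigma(T)+O(\gamma).$$
*A learner that is given $L$, but not $\nu$, achieves error $V(\nu,L)+O(\gamma)$ from $2m$ bags with probability at least $1-\delta$.*

The theorem follows from the next two lemmas and the regret bound for exponential weights. All proofs are in the appendix.

**Lemma 1.** *The function $\Psi(q)=\psi(\min\{q,1-q\})$ is concave on $[0,1]$. For all $u,q\in[0,1]$ and $p=\varphi(u)$,*
$$p(1-q)+(1-p)q-\mu|u-q|\le\Psi(q).$$

**Lemma 2.** *In every round, $\sum_cw_k(c)G_k(c)\le\psi(T)$, where $T$ is the impurity of that round's bag.*

### 5.2 Lower Bound

**Theorem 2.** *Let $\mathcal H$ be the homogeneous halfspaces in $\mathbb R^3$. For every $r$, every distribution $\nu$ on $\{0,\frac1r,\dots,1\}$, and every $L\ge0$, there are bag distributions $D_\omega$, $\omega\in[0,2\pi)$, with the following properties.*

1. *Each $D_\omega$ has profile $\nu$ and noise at most $L$.*
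2. *The law of the observation $(\tilde x,f)$ does not depend on $\omega$.*
3. *For every learner and every number of bags, its output $\hat p$ satisfies*
$$\sup_\omega\ \mathbb E\,er_{D_\omega}(\hat p)\ge V(\nu,L)-\frac1r.$$

*If $L=0$, the term $1/r$ can be omitted.*

A profile available at bag size $r$ is also available at all multiples of $r$. Hence $V(\nu,L)$ is exactly the best guarantee that holds for all VC classes and all bag sizes.

The construction uses the classifiers and circles
$$h_\omega(x)=\mathbf 1\big[\langle x,(\cos\omega,\sin\omega,1)\rangle>0\big],\qquad S_u=\{(\cos\alpha,\sin\alpha,-\cos\pi u):\alpha\in[0,2\pi)\},$$
for $u\in[0,1]$. On $S_u$, the classifier $h_\omega$ is positive exactly where $\cos(\alpha-\omega)>\cos\pi u$. This is an arc covering a fraction $u$ of the circle. If $nu$ is an integer, a randomly rotated regular $n$-gon on $S_u$ therefore has exactly $nu$ positive vertices almost surely, whatever $\omega$ is.

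Such polygons hide $\omega$, but a learner can still predict the more common label on each circle. We remove this advantage by adding instances of the rarer label. They are placed in bags where that label is the majority, so they add noise but no impurity. Define
$$N(a,b)=\frac{b(b-a)}{b+a}\quad(0\le a\le b),\qquad N(0,0)=0.$$

**Lemma 3.** *Let $f\sim\nu$ and $a=rT$. Let $b$ be an integer-valued function of $a$ such that*
$$a\le b\le r-a,\qquad \mathbb E\,N(a,b)\le rL,\qquad \mathbb E\,b\le r\min\{\bar f,1-\bar f\}.$$
*Then there are distributions $D_\omega$ with properties 1 and 2 of Theorem 2, on which every predictor has error at least $\mathbb E\,b/r$ on average over a uniform $\omega$.*

**Lemma 4.** *For $\nu$ and $L$ as in Theorem 2, there is a function $v$ with $t\le v(t)\le1-t$ such that*
$$\mathbb E\,N(T,v(T))\le L,\qquad V(\nu,L)\le\mathbb E\,v(T)\le\min\{\bar f,1-\bar f\}.$$
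*If $L=0$, one can take $v(t)=t$.*

## 6 The Limits of Learning with Pure Bags

### 6.1 A Closed Form

We now specialize to the purity assumption of [1]. Let
$$F(\eta,L)=\tfrac12\Big(\eta+L+\sqrt{\eta^2+6\eta L+L^2}\Big).$$

**Corollary 1.** *Every profile satisfies $V(\nu,L)\le F(\bar\eta,L)$. If a bag is $(1-\eta)$-pure with probability at least $1-\rho$, where $\eta\le1/2$, then*
$$V(\nu,L)\le\min\Big\{\frac12,\ \frac\rho2+F\big((1-\rho)\eta,L\big)\Big\}.$$
*Equality holds for the profile that puts mass $(1-\rho)/2$ on each of $\eta$ and $1-\eta$, and mass $\rho$ on $1/2$.*

The number $F(\eta,L)$ is the larger root of $s^2-(\eta+L)s-\eta L$, and the other root is nonpositive. Evaluating this polynomial at $s=1/2$ gives
$$F(\eta,L)<\tfrac12\iff(1+2\eta)(1+2L)<2.$$
This is the exact range in which $(1-\eta)$-pure bags guarantee an advantage over random guessing.

### 6.2 Deterministic Classifiers

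We next require the output to be a classifier, with a guarantee that holds with high probability.

**Theorem 3.** *There is a learner that uses $3m$ bags, is given neither $\nu$ nor $L$, and outputs a classifier $\hat h$. If $D$ has noise at most $L$, then with probability at least $1-\delta$,*
$$er_D(\hat h)\le\tfrac32\bar\eta+3L+O(\gamma).$$

**Theorem 4.** *Let $\mathcal H$ be the homogeneous halfspaces in $\mathbb R^3$. Let $\eta\le1/3$, with $\eta r$ an integer. There are four distributions with noise zero, with $T=\eta$ in every bag, and with the same law of $(\tilde x,f)$, such that every classifier has error at least $3\eta/2$ on one of them. Consequently, for every learner that outputs a classifier, one of them forces this error with probability at least $1/4$.*

Theorem 3 rests on the following pair of inequalities. Their correction terms have opposite signs, so one of the two has nonpositive mean.

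**Lemma 5.** *Let $\Lambda(g)$ equal $g$ on $[0,\frac13]$, $1-2g$ on $[\frac13,\frac23]$, and $g-1$ on $[\frac23,1]$. For $g\in[0,1]$ and $c\in\{0,1\}$,*
$$\big|\mathbf 1[g\ge\tfrac13]-c\big|\le2g(1-c)+(1-g)c+\Lambda(g),$$
$$\big|\mathbf 1[g\ge\tfrac23]-c\big|\le g(1-c)+2(1-g)c-\Lambda(g).$$

For $\eta\ge1/3$, the better constant classifier has error at most $1/2$, and Theorem 4 at $\eta=1/3$ shows that this is optimal. The optimal high-probability guarantees for $(1-\eta)$-pure bags without noise are therefore as follows.

| Output | Optimal error | Upper bound | Lower bound |
|---|---|---|---|
| Member of $\mathcal H$ | $2\eta$ | [1, Lemma 1] | the two labelings in [1, Lemma 2] |
| Any classifier | $\min\{3\eta/2,1/2\}$ | Theorem 3 | Theorem 4 |
| Any predictor | $\eta$ | [12], or Theorem 1 | Theorem 2 |

The example in Theorem 4 has an instance of large probability. This is necessary, since otherwise a predictor can be randomly rounded to a classifier at little cost [12]. Theorem 2 applies to all predictors, so rounding cannot evade it.

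## 7 Bags of Variable Size

Suppose that $r$ is random and takes finitely many values, possibly depending on the contents of the bag. Keep the definition of $er_D$, so that an instance in a bag of size $r$ has weight $1/r$. Theorems 1 and 3 hold with the same proofs, since their per-bag bounds do not involve $r$. Theorem 2 holds for any prescribed joint law of $(r,f)$, with $\mathbb E[1/r]$ in place of $1/r$. For this, count every instance with weight $1/r$ in the proof of Lemma 3.

## 8 Applications

**Learning without knowing the noise.** Clipped voting with a fixed $\sigma$ needs no information about $L$. The choice $\sigma=0$ gives limiting error at most $L+2\mathbb E[f(1-f)]$, which is below the EPRM bound $L+2\bar\eta$ whenever $\bar\eta>0$. The choice $\sigma=1-1/\sqrt2$ gives at most $\frac{1+\sqrt2}{2}(L+\bar\eta)$. Corollary 1 with small $L=\eta$ shows that this constant is optimal.

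**Releasing label proportions.** Yu et al. proposed studying the failure cases of LLP as a way to protect individual labels. Given $L$, a curator can compute $V(\nu,L)$ from the histogram of the proportions. If $V(\nu,L)<\min\{\bar f,1-\bar f\}$, then sufficiently many bags yield a predictor that beats both constants, however the bags were formed. Otherwise, no learner can be guaranteed an advantage of more than $1/r$. The latter is a worst-case statement, and does not certify that a particular dataset is safe.

**Rare labels.** If no bag has a positive majority, then $T=f$. Since $\psi_\sigma(t)\ge t$, we get $V(\nu,L)=\bar f$ for every $L$. So when positives are a minority in every bag, no learner can be guaranteed to beat the all-negative classifier without further assumptions. This holds even if the bags are very pure and the labels are noiseless.

## 9 A Case Study: Bags of Four

Toss a fair coin to choose between two kinds of bags.

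- On heads, take a randomly rotated equilateral triangle on $S_{2/3}$, labeled by $h_\omega$. Add a uniform point of $S_{1/3}$, labeled 1. The proportion is $3/4$.
- On tails, take a randomly rotated equilateral triangle on $S_{1/3}$, labeled by $h_\omega$. Add a uniform point of $S_{2/3}$, labeled 0. The proportion is $1/4$.

The classifier $h_\omega$ can err only on the fourth point, and does so with probability $2/3$. Its error is $1/6$. The observations do not depend on $\omega$. The circle $S_{2/3}$ receives two positives and one negative on heads, and one negative on tails, so its labels are balanced. The same holds for $S_{1/3}$.

Thus every bag is 75% pure and a linear classifier is more than 83% accurate, yet every learner has error exactly $1/2$ on average over $\omega$. The example lies on the threshold of Section 6.1, since $(1+2\cdot\frac14)(1+2\cdot\frac16)=2$.

## 10 Conclusion

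For arbitrarily formed bags, the optimal instance error is an explicit function of the distribution of the proportions and the error of the best hypothesis. Clipped voting attains it, and linear classifiers in three dimensions already form a hardest class. Without noise, deterministic classifiers lose a factor of exactly $3/2$ on pure bags with $\eta\le1/3$.

We have not determined the optimal error of deterministic classifiers when $L>0$, or removed the term $1/r$ for every fixed bag size. Our learners enumerate a finite cover of $\mathcal H$, and we make no claim of computational efficiency.

## 11 Appendix

### 11.1 Standard Tools

In the upper bounds we may assume $\gamma\le1$. Each probabilistic tool below is used a bounded number of times. Dividing $\delta$ among these uses changes only constants.

**Finite covers [17].** Fix $h\in\mathcal H$ and draw $m\ge d$ *iid* instances. The class $\mathcal H$ induces at most $(em/d)^d$ labelings on them. With probability at least $1-\delta$, every hypothesis that agrees with $h$ on them differs from $h$ on a set of probability $O(\gamma^2)$.

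The instances picked in step 1 of clipped voting are *iid*. Applying this result to an $h$ with $er_D(h)\le L+\gamma$, we get with probability at least $1-\delta$ that
$$\ln|\mathcal C|\le m\gamma^2\qquad\text{and}\qquad er_D(c^*)\le L+O(\gamma)\ \text{ for some }c^*\in\mathcal C.\tag{1}$$

**Exponential weights [18, Theorem 2.2].** Suppose $K$ experts receive scores $G_1,\dots,G_m$ in an interval of length $W$. Exponential weights with rate $\sqrt{8\ln K/m}\,/W$ satisfy, for every score sequence and every expert $c$,
$$\sum_kG_k(c)\le\sum_k\sum_{c'}w_k(c')G_k(c')+W\sqrt{\tfrac m2\ln K}.\tag{2}$$
In particular, the scores may depend on the weights.

**Concentration.** By the Azuma–Hoeffding inequality, the average of $m$ adapted random variables bounded by an absolute constant is within $O(\gamma)$ of the average of their conditional means, with probability at least $1-\delta$. By the Dvoretzky–Kiefer–Wolfowitz inequality [19], the empirical distribution function of $m$ *iid* real variables is uniformly within $\sqrt{\ln(2/\delta)/(2m)}$ of the true one, with probability at least $1-\delta$.

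### 11.2 Proofs for Section 5.1

Definition 1 gives $2\mu\sigma^2=\mu-1$ and $\lambda+4\mu\sigma=3\mu-1$. Comparing coefficients of $t$, we obtain
$$(1-t)\big(1-\mu(1-2t)\big)=\lambda t-2\mu(t-\sigma)^2\le\psi(t),\tag{3}$$
with equality for $t\ge\sigma$. The function $\psi$ is concave, with $\psi(0)=0$, $\psi(1/2)=1/2$ and $\psi'(1/2)=\mu-1\ge0$. Hence it is nondecreasing, and
$$t\le\psi(t)\le\min\{\lambda t,1/2\}.\tag{4}$$

**Proof of Lemma 1.** Since $\psi$ is concave and nondecreasing, and $\min\{q,1-q\}$ is concave, $\Psi$ is concave.

Both sides of the inequality are unchanged when $(u,p,q)$ is replaced by $(1-u,1-p,1-q)$. So assume $u\ge1/2$ and $p=\min\{1,\mu u\}$. Call the left side $J(q)$. It is affine on $[0,u]$ and on $[u,1]$, so it suffices to check $q\in\{0,u,1\}$.

We have $J(0)=p-\mu u\le0$. Since $p\ge u$ and $\mu\ge1$, we also have $J(1)=1-p-\mu(1-u)\le0$. Finally, $J(u)=u-p(2u-1)$. Put $t=1-u$. If $p=1$, then $J(u)=t\le\psi(t)$ by (4). If $p=\mu u$, then $J(u)$ is the left side of (3). ∎

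**Proof of Lemma 2.** For each $c$, let $\tilde y^c$ attain the maximum in $G_k(c)$. Put
$$u_i=\sum_cw_k(c)\,c(x_i),\qquad q_i=\sum_cw_k(c)\,y_i^c,\qquad s_i=p_k(x_i)=\varphi(u_i).$$
Every $\tilde y^c$ has proportion $f$, so $\frac1r\sum_iq_i=f$. Moreover,
$$\sum_cw_k(c)|s_i-y_i^c|=s_i(1-q_i)+(1-s_i)q_i,\qquad \sum_cw_k(c)|c(x_i)-y_i^c|\ge|u_i-q_i|.$$
Lemma 1 and Jensen's inequality give
$$\sum_cw_k(c)G_k(c)\le\frac1r\sum_i\Psi(q_i)\le\Psi(f)=\psi(T).\qquad∎$$

**Proof of Theorem 1.** Condition on the first $m$ bags and on step 1, and suppose that (1) holds. For the bag of round $k$, with its true labels and impurity $T_k$, let
$$\xi_k=\frac1r\sum_i\Big(|p_k(x_i)-y_i|-\mu|c^*(x_i)-y_i|\Big)-\psi(T_k).$$
The true labeling is a candidate in the definition of the score, so $\xi_k\le G_k(c^*)-\psi(T_k)$. Scores lie in $[-2,1]$. By (2) and Lemma 2, $\frac1m\sum_k\xi_k\le O(\gamma)$.

The predictor $p_k$ is determined before the bag of round $k$ is drawn. Hence the conditional mean of $\xi_k$ is $er_D(p_k)-\mu\,er_D(c^*)-\mathbb E\psi(T)$. The error is affine in the predictor, so Azuma–Hoeffding gives
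$$er_D(\hat p)=\frac1m\sum_ker_D(p_k)\le\mu\,er_D(c^*)+\mathbb E\psi(T)+O(\gamma).$$
Together with (1), this proves the first claim. The argument also allows $\sigma$ to depend on the first $m$ bags.

For the second claim, estimate $\bar f$ and all the numbers $\mathbb E\psi_\sigma(T)$ by averages over the first $m$ bags. Each $\psi_\sigma$ is nondecreasing with values in $[0,1/2]$. So the Dvoretzky–Kiefer–Wolfowitz inequality, applied to $f$ and to $T$, makes all these estimates simultaneously accurate to $O(\gamma)$. Choose the term of Definition 1 with the smallest estimate. Output the corresponding constant, or run clipped voting with the corresponding $\sigma$. ∎

### 11.3 Proofs for Section 5.2

**Proof of Lemma 3.**

*The bags.* Draw $f\sim\nu$, which determines $z$, $a$ and $b$. Let $n=a+b\le r$. If $n>0$, place $n$ instances at the vertices of a uniformly rotated regular $n$-gon on $S_u$, where $u=b/n$ if $z=1$ and $u=a/n$ if $z=0$. (For $n=1$ this is one point, and for $n=2$ an antipodal pair.) Label the vertices by $h_\omega$. Almost surely, $b$ of them have label $z$ and $a$ have label $1-z$.

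The other $r-n$ positions are *free slots*. They all receive label $z$, so the bag has proportion $f$.

*Filling the free slots.* Say that the polygon *demands* $b-a$ further instances of label $1-z$ on its circle. The expected number of free slots of label 1, minus the expected demand for label 1, is
$$\mathbb E\big[z(r-a-b)-(1-z)(b-a)\big]=\mathbb E\big[z(r-a)+(1-z)a\big]-\mathbb E\,b=r\bar f-\mathbb E\,b\ge0.$$
For label 0, the same difference is $r(1-\bar f)-\mathbb E\,b\ge0$.

Let $R_y$ be the expected number of free slots of label $y$, and let $M_{u,y}$ be the expected demand for label $y$ on $S_u$. We have shown that $\sum_uM_{u,y}\le R_y$. Fill each free slot of label $y$ independently. For each $u$, use a uniform point of $S_u$ with probability $M_{u,y}/R_y$. With the remaining probability, use $(0,0,2y-1)$, which every $h_\omega$ labels $y$. (If $R_y=0$, there is nothing to fill.) Every demand is now met exactly in expectation. This defines $D_\omega$.

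*Properties 1 and 2.* The instances and $f$ were generated without reference to $\omega$, which gives property 2. The classifier $h_\omega$ errs only on free slots placed on circles. On the circle of a polygon with counts $(a,b)$, it disagrees with the demanded label with probability $b/(a+b)$. Therefore
$$er_{D_\omega}(h_\omega)=\frac1r\,\mathbb E\,N(a,b)\le L.$$

*The error of a predictor.* Let $\omega$ be uniform. Each polygon vertex is uniform on its circle $S_u$. Given its position, it has label 1 with probability $u$. So a polygon contributes uniform mass $b$ of label $z$, and uniform mass $a$ of label $1-z$, to its circle. Its demand contributes a further uniform mass $b-a$ of label $1-z$.

In expectation, each circle therefore carries the same measure of both labels, and the total mass on circles is $2\,\mathbb E\,b$. Since $|p(x)-0|+|p(x)-1|=1$, every predictor makes exactly $\mathbb E\,b$ expected mistakes per bag on the circles. ∎

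**Proof of Lemma 4.** For $0<\sigma\le1/2$, define
$$v(t)=\begin{cases}t(1-\sigma)/\sigma&t\le\sigma,\\ 1-t&t>\sigma.\end{cases}$$
For $\sigma=0$, define $v(t)=1-t$ for $t>0$, and $v(0)=\tau$, where $\tau\in[0,1]$ is a further parameter. In all cases $t\le v(t)\le1-t$. We claim that
$$v(t)-\mu_\sigma N(t,v(t))=\psi_\sigma(t).\tag{5}$$
If $t>\sigma$, then $N(t,v(t))=(1-t)(1-2t)$, and (5) is the equality case of (3). If $t\le\sigma$ and $\sigma>0$, then $N(t,v(t))=(1-2\sigma)v(t)$. Since $1-\mu(1-2\sigma)=2\mu\sigma(1-\sigma)$, the left side of (5) equals $\lambda t$, as required. If $t=\sigma=0$, both sides vanish, because $\mu=1$ and $N(0,\tau)=\tau$.

Now decrease $\sigma$ from $1/2$ to 0 with $\tau=0$, and then increase $\tau$ from 0 to 1. As $T$ takes finitely many values, $\mathbb E\,v(T)$ and $\mathbb E\,N(T,v(T))$ vary continuously. At the start $v(t)=t$, so
$$\mathbb E\,v(T)=\bar\eta\le\min\{\bar f,1-\bar f\},\qquad \mathbb E\,N(T,v(T))=0\le L.$$
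At the end, $\mathbb E\,v(T)=1-\bar\eta\ge1/2$.

Stop at the first moment when either $\mathbb E\,v(T)=\min\{\bar f,1-\bar f\}$ or $\mathbb E\,N(T,v(T))=L$. Both upper bounds of the lemma hold at this moment. In the first case, $\mathbb E\,v(T)\ge V(\nu,L)$ by definition. In the second, (5) gives
$$\mathbb E\,v(T)=\mu_\sigma L+\mathbb E\psi_\sigma(T)\ge V(\nu,L).$$
If $L=0$, we stop at the start. ∎

**Proof of Theorem 2.** Take $v$ from Lemma 4, and let $b=\lfloor rv(T)\rfloor$. Since $a=rT$ is an integer, $a\le b\le r-a$. The function $N$ is homogeneous of degree one and nondecreasing in its second argument. So $\mathbb E\,N(a,b)\le rL$, and Lemma 3 applies. We have $\mathbb E\,b/r\ge V(\nu,L)-1/r$, and no rounding occurs if $L=0$.

By property 2, the law of the learner's output is the same for every $\omega$. Averaging the bound of Lemma 3 over this law proves property 3. ∎

### 11.4 Proofs for Section 6.1

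**Proof of Corollary 1.** Fix $\theta\in[0,1/2]$ and write $F=F(\theta,L)$. The quadratic equation for $F$ gives $F\ge\theta$ and $N(\theta,F)=L$. If $F>0$, take $\sigma=\theta/(F+\theta)$. Then $L=(1-2\sigma)F$ and $(1-\sigma)\theta=\sigma F$, so
$$\mu L+\lambda\theta=\mu F\big(1-2\sigma+2\sigma(1-\sigma)\big)=F.\tag{6}$$
If $F=0$, then $\theta=L=0$, and $\mu L+\lambda\theta=F$ for every $\sigma$.

Applying (4) and (6) with $\theta=\bar\eta$ proves the first claim. Under the purity assumption, monotonicity of $\psi$ and (4) give
$$\mathbb E\psi(T)\le(1-\rho)\psi(\eta)+\rho/2\le\lambda(1-\rho)\eta+\rho/2.$$
Applying (6) with $\theta=(1-\rho)\eta$, and using $\min\{\bar f,1-\bar f\}\le1/2$, proves the second claim.

For equality, keep $\theta=(1-\rho)\eta$. The stated profile has $\bar f=1/2$ and $\mathbb E\psi(T)=(1-\rho)\psi(\eta)+\rho/2$. Let $F_0=\min\{F,(1-\rho)/2\}$. It suffices to show that for every $\sigma$,
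$$F_0-\mu L\le(1-\rho)\psi(\eta).$$
This is clear if $F_0=0$. Otherwise, note that $\theta\le F_0$, that $F_0+\theta\le1-\rho$, and that $N(\theta,F_0)\le L$. With $s=\theta/(F_0+\theta)$,
$$F_0-\mu L\le F_0-\mu N(\theta,F_0)=(F_0+\theta)(1-s)\big(1-\mu(1-2s)\big)\le(F_0+\theta)\psi(s)\le(1-\rho)\psi(\eta).$$
The second inequality is (3). The last uses concavity, $\psi(0)=0$, and $\eta=\frac{F_0+\theta}{1-\rho}\,s$. ∎

### 11.5 Proofs for Section 6.2

**Proof of Lemma 5.** The two inequalities reduce to the following, each of which holds on its range.

| Range of $g$ | First, $c=0$ | First, $c=1$ | Second, $c=0$ | Second, $c=1$ |
|---|---|---|---|---|
| $[0,1/3)$ | $0\le3g$ | $1\le1$ | $0\le0$ | $1\le2-3g$ |
| $[1/3,2/3)$ | $1\le1$ | $0\le2-3g$ | $0\le3g-1$ | $1\le1$ |
| $[2/3,1]$ | $1\le3g-1$ | $0\le0$ | $1\le1$ | $0\le3-3g$ |

∎

**Proof of Theorem 3.** Let $(x,y)$ be a uniformly chosen member of a random bag with proportion $f$ and majority label $z$. Put
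$$A=\mathbb P(z=1,y=0),\qquad B=\mathbb P(z=0,y=1).$$
Then $A+B=\bar\eta$ and $A-B=\mathbb E[z-f]$. Use the first $m$ bags to build $\mathcal C$ as before, and fix $c^*$ as in (1).

*Estimating the majority label.* On the next $m$ bags, run exponential weights over the $4|\mathcal C|$ functions $\pm c$ and $\pm(1-c)$, for $c\in\mathcal C$. In round $k$, set
$$g_k(x)=\mathbf 1\Big[\sum_\chi w_k(\chi)\chi(x)>0\Big],\qquad G_k(\chi)=\frac1r\sum_i\chi(x_i)\big(z-g_k(x_i)\big)\in[-1,1].$$
Where the weighted sum of the $\chi$ is positive, $z-g_k\le0$. Elsewhere, $z-g_k\ge0$. Hence $\sum_\chi w_k(\chi)G_k(\chi)\le0$, and (2) gives $\frac1m\sum_kG_k(\chi)\le O(\gamma)$ for every $\chi$.

Let $g=\frac1m\sum_kg_k$. Applying Azuma–Hoeffding to the four functions that come from $c^*$, we obtain
$$\big|\mathbb E\,c^*(x)(z-g(x))\big|\le O(\gamma),\qquad \big|\mathbb E\,(1-c^*(x))(z-g(x))\big|\le O(\gamma).$$
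Consequently,
$$\mathbb E\,g(x)(1-c^*(x))\le A+\mathbb P(z=1,\ c^*(x)\ne y)+O(\gamma),$$
$$\mathbb E\,(1-g(x))c^*(x)\le B+\mathbb P(z=0,\ c^*(x)\ne y)+O(\gamma).$$
The two probabilities on the right sum to $er_D(c^*)$.

*Choosing the threshold.* Let $h_1=\mathbf 1[g\ge1/3]$, $h_2=\mathbf 1[g\ge2/3]$, and
$$\Delta=\tfrac12(A-B)+\mathbb E\Lambda(g(x))=\mathbb E\Big[\frac{z-f}2+\frac1r\sum_i\Lambda(g(x_i))\Big].$$
By the triangle inequality, $er_D(h_j)\le er_D(c^*)+\mathbb E|h_j(x)-c^*(x)|$. Lemma 5 and (1) now give
$$er_D(h_1)\le2A+B+\mathbb E\Lambda(g(x))+3L+O(\gamma)=\tfrac32\bar\eta+\Delta+3L+O(\gamma),$$
$$er_D(h_2)\le A+2B-\mathbb E\Lambda(g(x))+3L+O(\gamma)=\tfrac32\bar\eta-\Delta+3L+O(\gamma).$$
The number $\Delta$ is the mean of a bounded function of the observation $(\tilde x,f)$. Estimate it to within $O(\gamma)$ from the last $m$ bags. Output $h_1$ if the estimate is nonpositive, and $h_2$ otherwise. ∎

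**Proof of Theorem 4.** Embed the plane in $\mathbb R^3$ at height one, so that $\mathcal H$ induces all open halfplanes. Take the seven points
$$P_0=(0,10),\qquad P_j=(j,-j^2)\ \ (j=\pm1,\pm2),\qquad O_1=(10,0),\qquad O_0=(-10,0).$$
For $j=\pm1,\pm2$, let $K_j=\{(s,t):t+2js-j^2>-1/2\}$. At $P_i$ with $i\ne0$, the defining expression equals $-(i-j)^2$. Checking the other three points shows that $K_j$ contains exactly $P_0,P_j,O_1$ if $j>0$, and exactly $P_0,P_j,O_0$ if $j<0$.

Let the target $c_j$ be positive on $K_j$ if $j>0$, and positive on the opposite open halfplane if $j<0$. Put $a=\eta r$. The distribution $D_j$ chooses one of the following two bags with equal probability, and labels it by $c_j$:

- $a$ copies of each of $P_0,P_1,P_2$, together with $r-3a$ copies of $O_1$;
- $a$ copies of each of $P_0,P_{-1},P_{-2}$, together with $r-3a$ copies of $O_0$.

Under each of the four targets, the first bag has exactly $a$ negatives and the second has exactly $a$ positives. So $T=\eta$, and the law of the observation is the same for all $j$.

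The point $P_0$ has probability $\eta$, and each other $P_j$ has probability $\eta/2$. Let $h$ be a classifier. If $h(P_0)=0$, then $h$ is wrong at $P_0$ under both $c_1$ and $c_2$. These two targets disagree at $P_1$, so under one of them $h$ is also wrong at $P_1$. Its error is then at least $3\eta/2$. If $h(P_0)=1$, the same argument applies to $c_{-1}$, $c_{-2}$ and $P_{-1}$.

Finally, a learner's output has the same law under all four distributions, and every possible output has error at least $3\eta/2$ on one of them. One of these four events has probability at least $1/4$. ∎
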